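# Minimax Rates for Implied Lévy Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate, in integrated squared error, for recovering $x^3\nu(x)$ from noisy options with one short maturity, where $\nu$ is the spot Lévy density of an Itô semimartingale log-price. The rate is found jointly in the maturity, the mesh of the strike grid and the strike range, logarithmic factors included. We assume Sobolev smoothness of the target, moment bounds, a Hölder condition in expectation on the jump compensator, and independent observation errors proportional to the prices. For the lower bound, the errors are Gaussian and the strike gaps are of comparable size. Jumps may have infinite variation, and volatility need not be a semimartingale. The rate is attained by a linear kernel estimator, whose error bound improves the maturity and strike-range terms of Qin and Todorov (2019) by polynomial factors. The bound obtained under their assumptions cannot be improved uniformly over their model class. A data-driven bandwidth adapts to the Sobolev smoothness, up to a factor that may diverge arbitrarily slowly.

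*MSC subject classifications.* Primary 62G07, 62C20; secondary 60G51, 91G20.

*Key words and phrases.* Co-jumps, Itô semimartingale, Lévy density, minimax rate, options, stochastic volatility.

## 1. Introduction

Out-of-the-money options close to expiration owe most of their value to jumps. They can therefore be used to measure risk-neutral jump risk without a model for volatility. The data limit this measurement in three ways: quotes are noisy and lie on a discrete grid, the grid has a finite range, and the characteristics of the price move before the options expire.

Qin and Todorov [11] constructed a nonparametric estimator of the spot Lévy density in this setting. For a target of Sobolev smoothness $r$ and log-strike mesh $\overline\Delta$, its integrated squared error is of order $\overline\Delta^{2r/(2r+5)}$, provided the observation error dominates the other terms in their bound. They also showed that this order is optimal. The proviso is restrictive, however. It fails once the mesh is finer than $T^{3/4}$, where $T$ is the maturity, and their bound is never of smaller order than $T^{3r/(4r+10)}$.

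In this paper, we find the optimal rate with no relation imposed between mesh, maturity and strike range. Our estimator is the price, divided by $T$, of an option portfolio that replicates a kernel-weighted cube of the return. We bound its bias through the generator of the price, without approximating individual options by those of a Lévy model. The main step is an $L^2$ estimate of how much the movements that follow a jump blur its size.

Under the assumptions of [11], the contribution of the maturity to the error turns out to be, up to logarithms that we identify,
$$
T^{2r/(2r+1)}\ \ (r\ge1),\qquad T^{2r/(r+2)}\ \ (1/6<r<1),\qquad T^{16r/(2r+17)}\ \ (r\le1/6).
$$
The first regime is due to time variation in the Lévy density. The other two are due to common jumps in price and volatility. In each regime we construct two models with the same option prices whose Lévy densities differ by the stated amount. The upper bound needs less than is assumed in [11]: it allows jumps of infinite variation and requires only moment conditions on volatility.

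Our work is connected with three lines of research. First, Lévy measures have been estimated from options of fixed maturity in exponential Lévy models [2, 14]. For shrinking maturity, the closest result is Theorem 1 of [11], and we know of no later improvement of it. The subsequent paper [13] treats tail jump variation measures, which are integrals of the density. Second, short-time limits are derived from the generator in [3], and higher-order expansions of characteristic functions are given in [12] and, for rough volatility and infinite variation jumps, in [6]. These papers do not give risk bounds for the density. Third, the ingredients of our estimator are known. Replication is due to [4, 5], and kernel methods for state-price densities appear in [1]. The cubic weight that suppresses the diffusion is used in [7] and [11]. Linear estimators of Lévy densities from returns are studied in [7, 8], and the bandwidth rule is that of Lepski [10].

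Section 2 sets up the model and Section 3 lists the assumptions. Section 4 contains the estimator and the results. Section 5 concludes, and Section 6 gives the proofs.

## 2. Setup and notation

The observation scheme is that of [11]. We call the observation time $0$ and condition throughout on the information available then. We write $\mathsf E$ for expectation under the resulting risk-neutral law $\mathbb Q$. Interest and dividends are zero, so the price $X=e^x$ is a $\mathbb Q$-martingale. We normalize $X_0=1$ and assume
$$
x_s=\int_0^s a_t\,dt+\int_0^s\sigma_t\,dW_t+\int_0^s\!\!\int_{\mathbb R} z\,\widetilde\mu(dt,dz),
$$
where $W$ is a Brownian motion and $\widetilde\mu$ is the jump measure of $x$ minus its compensator $\nu_t(z)\,dt\,dz$. The martingale property gives, for almost every $s$,
$$
a_s=-A_s,\qquad A_s=\tfrac12\sigma_s^2+\int(e^z-1-z)\nu_s(z)\,dz. \tag{2.1}
$$
Put $h_s(z)=z^3\nu_s(z)$. The target is $h=h_0$.

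The out-of-the-money option with log-strike $k$ has price $O_T(k)=\mathsf E(e^k-X_T)^+$ for $k\le0$ and $O_T(k)=\mathsf E(X_T-e^k)^+$ for $k>0$. We observe
$$
\widehat O_T(k_j)=O_T(k_j)+\varepsilon_j,\qquad \underline k=k_1<\dots<k_N=\overline k .
$$
The symbols $\mathbb P$ and $\mathbb E$ refer to the errors $\varepsilon_j$. Let
$$
\Delta_j=k_{j+1}-k_j,\qquad \overline\Delta=\max_j\Delta_j,\qquad \kappa=(-\underline k)\wedge\overline k,\qquad \ell=\ln(1/T).
$$
We always take $T\le e^{-1}$, $\overline\Delta\le1$ and $\kappa\ge3$. The norm of $L^p(\mathbb R)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The Sobolev norm is $\|f\|_{(r)}^2=\int|f^*(y)|^2(1+y^2)^r\,dy$, where $f^*$ is the Fourier transform of $f$.

## 3. Assumptions

Fix $r>0$, $H\in(0,1]$ and $L\ge1$, and set
$$
J_s=\int(z^2\wedge1)e^{3|z|}\nu_s(z)\,dz,\qquad D_s=\int z^2|\nu_s(z)-\nu_0(z)|\,dz,\qquad \xi_s=(A_s-L)^+ .
$$
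Conditions B2 and B3 are required for almost every $s\in[0,T]$.

**B1.** *$\|h\|_{(r)}^2\le L$ and $\sigma_0^2+J_0\le L$.*

**B2.** *$\mathsf Ee^{4|x_s|}+\mathsf EJ_s^2\le L$ and $\mathsf E\xi_s^4\le Ls$.*

**B3.** *If $H\le1/2$, then $\mathsf ED_s\le Ls^H$. If $H>1/2$, then*
$$
\mathsf ED_s^2+\mathsf E(\sigma_s^2-\sigma_0^2)^2\le Ls,\qquad \int z^2|\mathsf E\nu_s(z)-\nu_0(z)|\,dz\le Ls^H .
$$

**B4.** *$\varepsilon_j=O_T(k_j)\zeta_j$, where the $\zeta_j$ are independent, $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2\le L$.*

We denote by $\mathcal M(r,H,L)$ the class of models satisfying B1–B3.

These conditions allow jumps of infinite variation. The condition on $\xi_s$ holds for large $L$ if $A$ is bounded, however irregular its paths. It also holds if $\mathsf E|A_s-A_0|^p\le Cs$ for some $p\ge4$. Values $H<1/2$ in B3 allow a rough jump intensity. At the other end, B3 holds with $H=1$ when $\sigma^2$ is a square-root diffusion and $\nu_s$ is proportional to $\sigma_s^2$, as in the simulation design of [11].

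For comparison, we recall Assumptions A1–A4 of [11].

- A1 is the Sobolev condition on $h$.
- A2 makes $\sigma$ an Itô semimartingale with Brownian coefficients $\eta,\widetilde\eta$ and finite variation jumps of size $\delta^\sigma(s,z)$, driven by a Poisson measure with intensity $ds\,dz$.
- A3 bounds, on an interval $[0,\overline t]$, the expectations of $a_s^4$, $\sigma_s^6$, $e^{4|x_s|}$, $(\int(e^{3|z|}-1)\nu_s\,dz)^4$ and $(\int|\delta^\sigma|^4\vee|\delta^\sigma|\,dz)^{1+\iota}$, for some $\iota>0$.
- A4 requires on that interval, with $\varpi(z)=e^{z\vee0}|z|\vee z^2$ and for $Y=a,\sigma,\eta,\widetilde\eta$,

$$
\mathsf E|Y_s-Y_0|^p\le Cs\ \ (2\le p\le4),\qquad \mathsf E\Big(\int\varpi|\nu_s-\nu_0|\,dz\Big)^p\le Cs\ \ (2\le p\le3).
$$

For $T<\overline t$ and large $L$, these imply B1–B3 with $H=1/2$. Indeed, (2.1) gives $\xi_s\le|a_s-a_0|$ once $L\ge|a_0|$, and the remaining conditions follow from Jensen's inequality. Their error assumption A6 gives B4 in the same way. The constants in [11] may be random, but they are bounded in probability. Restricting to the event on which they are bounded turns our upper bounds into $O_p$ statements under the assumptions of [11].

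## 4. Nonparametric Lévy density recovery

Fix an integer $R\ge r$. Let $K$ be an even $C^\infty$ function supported in $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<R$. For $u\ge1$, put $K_u(x)=uK(ux)$ and
$$
g_y(k)=k^3K_u(k-y),\qquad w_y(k)=g_y''(k)-g_y'(k).
$$
Since $g_y(0)=g_y'(0)=0$, Taylor's formula for $X\mapsto g_y(\ln X)$ around $1$ gives the spanning identity of [5],
$$
b_u(y):=\frac1T\,\mathsf Eg_y(x_T)=\frac1T\int w_y(k)e^{-k}O_T(k)\,dk. \tag{4.1}
$$
With $I=[\underline k+1,\overline k-1]$, our estimator is
$$
\widehat h_u(y)=\frac{1_I(y)}T\sum_{j=1}^{N-1}w_y(k_j)e^{-k_j}\widehat O_T(k_j)\Delta_j .
$$
The inverse bandwidth $u$ plays the role of the frequency cutoff in [11]. Define
$$
\Psi(u)=u^5\overline\Delta+u\kappa^6e^{-6\kappa}+uT^{2H}\ell^2+u^4T^2+u^{17}T^8\ell^6 .
$$
Balancing each of the five terms against $u^{-2r}$ gives
$$
\rho_1=\overline\Delta^{\frac{2r}{2r+5}},\qquad \rho_2=(\kappa^6e^{-6\kappa})^{\frac{2r}{2r+1}},\qquad \rho_3=(T^{2H}\ell^2)^{\frac{2r}{2r+1}},
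$$
$$
\rho_4=T^{\frac{2r}{r+2}},\qquad \rho_5=(T^8\ell^6)^{\frac{2r}{2r+17}} .
$$
Set $\rho=\max_i\rho_i$ and $u_r=\rho^{-1/(2r)}$.

**Theorem 1.** *Suppose B1–B4 hold. There is a constant $C$, depending only on $r,H,L$ and $K$, such that for all $u\ge1$ with $u^2(T\vee\overline\Delta)\le1$,*
$$
\mathbb E\|\widehat h_u-h\|^2\le C\big(u^{-2r}+\Psi(u)\big). \tag{4.2}
$$
*In particular, if $\rho\le1$, then $\mathbb E\|\widehat h_{u_r}-h\|^2\le C\rho$.*

The next theorem shows that $\rho$ is the minimax rate.

**Theorem 2.** *Let the $\zeta_j$ in B4 be standard normal, and let $\min_j\Delta_j\ge c_0\overline\Delta$ for some $c_0>0$. There are $L_0,c>0$, depending only on $r,H$ and $c_0$, such that for $L\ge L_0$ and $T\vee\overline\Delta\vee\kappa^{-1}\le c$,*
$$
\inf_{\widetilde h}\ \sup_{\mathcal M(r,H,L)}\mathbb P\big(\|\widetilde h-h\|^2\ge c\rho\big)\ge\frac12, \tag{4.3}
$$
*where the infimum is over all estimators based on the option data. Moreover:*

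*(a) If $H\ge1/2$, the supremum can be restricted to models that also satisfy A1–A4 of [11], with constant $L_0$ and $\overline t=1$.*

*(b) If $O_T(k)$ is observed without error for every $k\in[\underline k,\overline k]$, then (4.3) holds with $\max_{i\ge2}\rho_i$ in place of $\rho$.*

The bandwidth can be chosen without knowing $r$ or $L$. Let $\mathcal U=\{2^j:j\ge0,\ 4^j(T\vee\overline\Delta)\le1\}$. For $M\ge1$, let $\widehat u$ be the smallest $u\in\mathcal U$ such that
$$
\|\widehat h_u-\widehat h_{u'}\|^2\le M\Psi(u')\qquad\text{for all }u'\in\mathcal U,\ u'\ge u .
$$
This rule uses $H$. Under the assumptions of [11], one takes $H=1/2$.

**Theorem 3.** *Suppose B1–B4 hold with $r\le R$, and $\rho\le1$. With $C$ depending only on $r,H,L$ and $K$,*
$$
\mathbb P\big(\|\widehat h_{\widehat u}-h\|^2>CM\rho\big)\le C/M .
$$
*Hence the integrated squared error is $O_p(M\rho)$ whenever $M\to\infty$, however slowly.*

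The first three terms of $\Psi$ come from the observation error, the finite strike range and the time variation of $\nu_s$. The last two come mainly from price movements between a jump and expiration. These blur the jump size by an amount that can depend on the size itself. The fourth term corresponds to bounded post-jump volatility, and the fifth to rare but very large volatility jumps. The fifth affects the rate only if $r\le1/6$.

**Remark 4.1.** Section 3 of [11] anticipates much slower rates for jumps of infinite variation. Theorem 1 covers such jumps, while the proof of Theorem 2 uses only finite activity. Thus the jump activity affects the rate only through the smoothness parameters in B1 and B3.

We now compare with Theorem 1 of [11]. For polynomially related mesh, maturity and extreme strikes, and for $u\to\infty$ with $u^2(T+\overline\Delta)\ell^2\to0$, that theorem gives the bound $O_p(u^{-2r}\vee u^5\Gamma_N)$, where
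$$
\Gamma_N=\overline\Delta\ \vee\ T\ell^8\big(e^{-2\underline k}|\underline k|^6\wedge T^{-1/3}\big)\ \vee\ \kappa^6e^{-6\kappa}.
$$
Take $H=1/2$. Then $\Psi(u)\le Cu^5\Gamma_N$ for all such $u$, and every term of $\Psi$ except the first is of smaller order. By distinguishing whether or not $e^{\underline k}\ge T^{1/8}$, one sees that $\Gamma_N\ge T^{3/4}$. For a sufficiently fine and wide grid, the exponents of $T$ in the optimized bounds therefore compare as follows, ignoring logarithms.

| | $r=1/2$ | $r=1$ | $r=2$ |
|---|---|---|---|
| Best case of [11] | $1/8$ | $3/14$ | $1/3$ |
| Minimax, $H=1/2$ | $2/5$ | $2/3$ | $4/5$ |
| Minimax, $H=1$ | $2/5$ | $2/3$ | $1$ |

Next let $\overline\Delta\asymp T^\alpha$ and $e^{-\kappa}\asymp T^\beta$. The bound of [11] reaches $\rho_1$ only if $\alpha<3/4$ and $\beta>\alpha/6$. Under the same assumptions, Theorem 1 reaches it if
$$
\alpha<\frac{2r+5}{\max\{2r+1,\ r+2,\ (2r+17)/8\}},\qquad \beta>\frac\alpha6\cdot\frac{2r+1}{2r+5}.
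$$
If either inequality is strictly reversed, no estimator reaches it uniformly over the class. The lower bound $\rho_1$ is due to [11], and we include a short proof for our class. The lower bounds $\rho_2,\dots,\rho_5$ are the new part of Theorem 2.

## 5. Conclusion

We have found the minimax rate for the implied Lévy density over the classes $\mathcal M(r,H,L)$, and over the class of [11] with uniform constants. A linear estimator attains it. Beyond an explicit threshold, more strikes or better quotes cannot improve the worst-case order of the error, because one maturity does not separate the size of a jump from what follows it. Whether several maturities lead to a faster rate is left open.

## 6. Proofs

Constants $C$ and $c$ may change between occurrences and depend only on the quantities named in the theorem being proved. Bounds involving $A_s$, $\sigma_s$ or $\nu_s$ hold for almost every $s$. Norms of functions of $y$ are taken in $y$, and we move them inside expectations and integrals by Minkowski's inequality.

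### 6.1. Decompositions and notation

Here and in Lemmas 1–4, B1–B3 hold, $u\ge1$ and $u^2T\le1$. Put
$$
\Theta=u^{17/2}T^4\ell^3,\qquad \mathcal E=u^{-r}+\sqrt u\,\ell T^H+u^2T+\Theta,\qquad o(k)=e^{-k}O_T(k).
$$
Since $e^z-1-z\ge(z^2\wedge|z|)/e$,
$$
\sigma_s^2+\int(z^2\wedge|z|)\nu_s(z)\,dz\le3A_s. \tag{6.1}
$$
Since $|K^*(y)-1|\le C(|y|^R\wedge1)$, Plancherel's identity gives
$$
\|h*K_u-h\|\le Cu^{-r}. \tag{6.2}
$$

Write $\mathcal R_zg(x)=g(x+z)-g(x)-zg'(x)$ and
$$
\mathcal L_sg=-A_sg'+\tfrac12\sigma_s^2g''+\int\mathcal R_zg\ \nu_s(z)\,dz .
$$
If $g\in C^2$ is bounded with bounded derivatives and $g(0)=0$, then $|\mathcal L_sg|\le C_gA_s$, and Itô's formula yields
$$
\mathsf Eg(x_s)=\int_0^s\mathsf E\,\mathcal L_tg(x_t)\,dt. \tag{6.3}
$$

We use the auxiliary kernel
$$
\omega(x)=\frac{u}{(1+u^2x^2)\cosh x},\qquad\text{for which}\quad \|\omega\|_p\le Cu^{1-1/p},\quad \int(1+|x|)^3\omega(x)\,dx\le C .
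$$
Let $(P(x),\phi)$ be either $(x^3,K_u)$ or $(|x|^3,\omega)$, and put $\phi_y=\phi(\cdot-y)$. In both cases (6.3) applies to $P\phi_y$, and
$$
|\phi^{(j)}|\le Cu^j\omega,\qquad j=0,1,2. \tag{6.4}
$$
We have the identity
$$
\mathcal R_z(P\phi_y)(x)=\mathcal R_zP(x)\,\phi_y(x+z)+zP'(x)[\phi_y(x+z)-\phi_y(x)]+P(x)\mathcal R_z\phi_y(x).
$$
It gives $\mathcal L_s(P\phi_y)(x_s)=\sum_{i=1}^4G_s^i(y)$, where, with $x=x_s$ and $\nu_s(dz)=\nu_s(z)\,dz$,
$$
\begin{aligned}
G_s^1&=\int P(z)\phi_y(x+z)\,\nu_s(dz),\\
G_s^2&=\tfrac12\sigma_s^2P''(x)\phi_y(x)+\int[\mathcal R_zP(x)-P(z)]\phi_y(x+z)\,\nu_s(dz),\\
G_s^3&=P'(x)\Big\{-A_s\phi_y(x)+\sigma_s^2\phi_y'(x)+\int z[\phi_y(x+z)-\phi_y(x)]\,\nu_s(dz)\Big\}\\
&\qquad+P(x)\int_{|z|>1}\phi_y(x+z)\,\nu_s(dz),\\
G_s^4&=P(x)\Big\{\mathcal L_s\phi_y(x)-\int_{|z|>1}\phi_y(x+z)\,\nu_s(dz)\Big\}.
\end{aligned}
$$

### 6.2. Proof of Theorem 1

With $Z_u=\widehat h_u-\mathbb E\widehat h_u$, we split
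$$
\widehat h_u-h=Z_u+1_I(\mathbb E\widehat h_u-b_u)+1_I(b_u-h)-1_{I^c}h. \tag{6.5}
$$
Let $w(k)$ denote the function $y\mapsto w_y(k)$. Differentiating $g_y$ gives
$$
\|w(k)\|\le Cu^{5/2}(|k|+|k|^3),\qquad \|\partial_kw(k)\|\le Cu^{7/2}(1+|k|^3). \tag{6.6}
$$

*Observation error.* We have $Z_u=\sum_j\zeta_j\varphi_j$, where $\varphi_j=T^{-1}1_I\,w(k_j)o(k_j)\Delta_j$. By (6.6) and Lemma 1(b),
$$
\|\varphi_j\|^2\le Cu^5\overline\Delta\,p_j,\qquad p_j=e^{-|k_j|}\Delta_j,\qquad \sum_jp_j\le C. \tag{6.7}
$$
Hence $\mathbb E\|Z_u\|^2\le Cu^5\overline\Delta$.

*Discretization.* For $y\in I$, the function $w_y$ is supported in $[\underline k,\overline k]$. The map $k\mapsto w(k)o(k)\in L^2$ is locally Lipschitz, and the error of its Riemann sum is at most $\overline\Delta$ times its total variation. By (4.1), (6.6) and Lemma 1(b),
$$
\|1_I(\mathbb E\widehat h_u-b_u)\|\le\frac{\overline\Delta}T\int\big(\|\partial_kw(k)\|\,o(k)+\|w(k)\|\,|o'(k)|\big)\,dk\le Cu^{7/2}\overline\Delta .
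$$
The square of this is at most $Cu^5\overline\Delta$, because $u^2\overline\Delta\le1$.

*Maturity and smoothing.* Lemma 4 gives $\|b_u-h\|^2\le C\mathcal E^2\le C(u^{-2r}+\Psi(u))$.

*Strike range.* On $I^c$, the convolution $h*K_u$ involves only values $h(z)$ with $|z|\ge\kappa-2$. By (6.2), Young's inequality and $J_0\le L$,
$$
\|1_{I^c}h\|\le Cu^{-r}+\|K_u\|\int_{|z|\ge\kappa-2}|h|\le Cu^{-r}+C\sqrt u\,\kappa^3e^{-3\kappa}.
$$

This proves (4.2). If $\rho\le1$, then $u_r\ge1$, and $\rho\ge\rho_1\vee\rho_4$ gives $u_r^2(T\vee\overline\Delta)\le1$. By the definition of the $\rho_i$,
$$
\rho\le\Psi(u_r)\le5\rho, \tag{6.8}
$$
and the last claim follows. □

### 6.3. Proof of Theorem 2

It suffices to prove (4.3) for each $\rho_i$ separately. For $i\ge2$ we construct two models that have the same option prices on $[\underline k,\overline k]$ and whose targets are at distance at least $c\sqrt{\rho_i}$. The data then have the same law in both, with or without noise. In one of the two, any estimator errs by at least half that distance with probability at least $1/2$. Part (b) follows from this, and part (a) from Lemma 5.

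*One-jump models.* Take integrable functions $f_s\ge q\ge0$ with $\int(e^z-1)f_s(z)\,dz=0$ for all $s$, and a number $v\ge0$. Let $(\tau,Z)$ be the first point of a Poisson measure with intensity $f_s(z)\,ds\,dz$. The log-price equals $0$ before $\tau$ and jumps to $Z$ at $\tau$. With probability $1-q(Z)/f_\tau(Z)$ it then stays constant. Otherwise it continues as
$$
dx_s=\sigma_s\,dW_s-\tfrac12\sigma_s^2\,ds,\qquad \sigma_s^2=ve^{-v(s-\tau)},\qquad s\ge\tau,
$$
with an independent $W$. Then $e^x$ is a martingale, $\nu_s=f_s1_{\{s\le\tau\}}$ and $h=z^3f_0$. By Lemma 5, the model lies in the required classes if, for $s\le1$,
$$
\begin{gathered}
\|z^3f_0\|_{(r)}+\int e^{3|z|}f_s\,dz+\int_0^1\!\!\int e^{4|z|}f_t\,dz\,dt+v^4\!\int q\,dz\le C,\\
\int\varpi|f_s-f_0|\,dz\le Cs^H .
\end{gathered}\tag{6.9}
$$
Unless stated otherwise, $q=0$.

In all our examples, $\lambda=\int f_s$ is constant on $[0,T]$. Let $\Pi(s)=\int_0^se^{-\lambda t}dt$, so that $\Pi(T)\asymp T$. Let $\mathcal P_tq(z)=\mathsf Eq(z-W_t+t/2)$. This semigroup has generator $\mathcal Dq=(q''+q')/2$. The law of $x_T$ has an atom $e^{-\lambda T}$ at $0$ and otherwise the density
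$$
\int_0^Te^{-\lambda s}\big(f_s-q+\mathcal P_{1-e^{-v(T-s)}}\,q\big)\,ds. \tag{6.10}
$$

*Building blocks.* Fix nonnegative $\chi_\pm\in C_c^\infty(-1,1)$ with $\int(e^z-1)\chi_\pm=\pm1$. For $f\ge0$ with $m=\int(e^z-1)f$, put $f^\circ=f+m^+\chi_-+m^-\chi_+$. Then $\int(e^z-1)f^\circ=0$.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Fix a nonzero $\psi\in C_c^\infty(-\frac12,\frac12)$ with $|\psi'|+|\psi''|\le1$. For $u\ge1$ and $|d|\ge2$, define
$$
B(z)=\frac{u^{1/2-r}}{|d|^3}\chi(u(z-d)),\qquad \delta(z)=\frac{u^{1/2-r}}{|d|^3}(\psi''+u^{-1}\psi')(u(z-d)).
$$
Integration by parts, scaling and the orthogonality of $\psi'$ and $\psi''$ give
$$
|\delta|\le B,\qquad\int\delta=\int e^z\delta=0,\qquad \int B\le\frac{Cu^{-r-1/2}}{|d|^3},\qquad \|z^3\delta\|\ge cu^{-r}. \tag{6.11}
$$
Let $\|f\|_\bullet=\|(1+|z|)^3f\|$. By interpolation between integer Sobolev norms,
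$$
\|f^{(j)}\|_\bullet\le Cu^{j-r}\ \text{ for }0\le j\le\lceil r\rceil\quad\Longrightarrow\quad\|z^3f\|_{(r)}\le C. \tag{6.12}
$$
This applies to $B$ and to $\delta$.

*Time variation: $\rho_3$.* Take $u^{-r-1/2}=T^H\ell$ and $d=-H\ell/4$. Set
$$
f_s^\pm=B^\circ\pm\theta(s)\delta,\qquad \theta(s)=1-2\Pi(s\wedge T)/\Pi(T)\in[-1,1].
$$
By (6.11), $\int B\le CT^H\ell^{-2}$. Hence $\int e^{4|z|}B\le C$ and $\int\varpi|\delta|\le CT^H$. Since $|\theta(s)-1|\le C(s/T)^H$, condition (6.9) holds. Also $\int_0^Te^{-\lambda s}\theta(s)\,ds=0$, so by (6.10) the two laws of $x_T$ coincide. The targets differ by $2z^3\delta$, and $u^{-2r}=\rho_3$.

*Strike range: $\rho_2$.* If $e^{-\kappa}<T$, then $\rho_2\le C\rho_3$, so assume $e^{-\kappa}\ge T$. Take $u^{-r-1/2}=\kappa^3e^{-3\kappa}$. Let $d=\kappa+2$ if $\kappa=\overline k$, and $d=-\kappa-2$ otherwise. Set
$$
f_s^\pm=(B^\circ\pm\delta)1_{\{s\le e^{-\kappa}\}}.
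$$
Now $\int B\le Ce^{-3\kappa}$. Therefore
$$
\int e^{3|z|}f_0^\pm\le C,\qquad \int e^{4|z|}f_0^\pm\le Ce^\kappa,\qquad \int\varpi f_0^\pm\le Ce^{-\kappa},
$$
which gives (6.9). For $k\in[\underline k,\overline k]$, the option payoff is affine in $e^z$ on the support of $\delta$. By (6.10) and (6.11), the two models give the same price. Finally, $u^{-2r}=\rho_2$.

*Common jumps: $\rho_4$ and $\rho_5$.* Consider a model with $f_s=f$, a smooth compactly supported $q$, and $0<vT\le1$. Let $S$ have density $e^{-\lambda s}/\Pi(T)$ on $[0,T]$, put $\Sigma=1-e^{-v(T-S)}$, and define
$$
\widetilde f=f-q+\mathsf E\mathcal P_\Sigma q\ \ge0 .
$$
The semigroup preserves $\int q$ and $\int e^zq$. Thus $\widetilde f$ defines a second one-jump model, with the same $\lambda$ and no volatility. By (6.10), the two models have the same law of $x_T$. Also $\int e^{4|z|}\widetilde f\le C\int e^{4|z|}f$.

Suppose that, for some $Q>0$ and $u\ge1$,
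$$
\|q^{(j)}\|_\bullet\le C_jQu^j\ \ (j\ge0),\qquad \|z^3\mathcal Dq\|\ge cQu^2, \tag{6.13}
$$
and put $\vartheta=vTu^2$. The operators $\mathcal P_t$, $t\le1$, commute with derivatives and are uniformly bounded for $\|\cdot\|_\bullet$. Hence
$$
\|(\mathcal P_tq-q)^{(j)}\|_\bullet\le CtQu^{j+2},\qquad \|\mathcal P_tq-q-t\mathcal Dq\|_\bullet\le Ct^2Qu^4 .
$$
We have $v(T-S)/2\le\Sigma\le vT$ and $\mathsf ES\le T/2$, so $\mathsf E\Sigma\ge vT/4$. It follows that
$$
\|(\widetilde f-f)^{(j)}\|_\bullet\le C\vartheta Qu^j,\qquad \|z^3(\widetilde f-f)\|\ge(c-C\vartheta)\vartheta Q .
$$
It is therefore enough to find a first model satisfying (6.9) and (6.13), with $\vartheta$ small and $\vartheta Q\asymp u^{-r}$. The second model then satisfies (6.9) by (6.12), and the targets are at distance at least $cu^{-r}$.

For $\rho_4$, take
$$
u=T^{-1/(r+2)},\qquad v=1,\qquad f=\chi(\cdot-3)^\circ,\qquad q(z)=\tfrac12\chi(z-3)(1+\cos uz).
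$$
Condition (6.9) is immediate, and (6.13) holds with $Q=1$ for small $T$. Here $\vartheta=u^{-r}\to0$ and $u^{-2r}=\rho_4$.

For $\rho_5$, take a small constant $\vartheta$ and
$$
u=(T^8\ell^6)^{-1/(2r+17)},\qquad d=-\tfrac18\ln u,\qquad v=\frac{\vartheta}{u^2T},\qquad f=B^\circ,\qquad q=B .
$$
Then (6.13) holds with $Q=u^{-r}$, and $u^{-2r}=\rho_5$. We have $u^{-r-1/2}=(u^2T)^4\ell^3$ and $|d|\asymp\ell$. So (6.11) gives $\int q\le C(u^2T)^4$, and thus $v^4\int q\le C$. Also $\int e^{4|z|}B\le Cu^{1/2}\int B\le C$. Hence (6.9) holds.

*Observation error: $\rho_1$.* Let $n=\lceil\overline\Delta^{-1/(2r+5)}\rceil$ and $d_i=\frac52+(i-\frac12)/n$. For $\epsilon\in\{0,1\}^n$ and a small constant $\gamma>0$, put
$$
\psi_\epsilon(z)=\gamma n^{-r-2}\sum_{i=1}^n\epsilon_i\psi(n(z-d_i)),\qquad f^\epsilon=\chi(\cdot-3)^\circ+\psi_\epsilon''+\psi_\epsilon' .
$$
These functions are nonnegative, have a common mass and integrate $e^z-1$ to zero. They satisfy (6.9) by (6.12). Integrating by parts in (6.10), the option prices are
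$$
O_T^\epsilon(k)=O_T^0(k)+\Pi(T)e^k\psi_\epsilon(k).
$$
They differ only on $[\frac52,\frac72]$. This interval contains at most $C/\overline\Delta$ strikes, and $O_T^0\ge cT$ on it.

For $|t|\le1/2$, the Kullback–Leibler divergence of $N(1+t,(1+t)^2)$ from $N(1,1)$ is $t-\ln(1+t)+t^2\le2t^2$. So the divergence of the data law under $\epsilon$ from that under $0$ is at most $C\gamma^2n^{-2r-4}/\overline\Delta\le C\gamma^2n$.

By the Varshamov–Gilbert bound ([15], Lemma 2.9), for $n\ge8$ there are at least $2^{n/8}$ vectors with pairwise Hamming distance at least $n/8$. Their targets are at distance at least $c\gamma n^{-r}$. By Fano's inequality, every rule for selecting among them has maximal error probability at least
$$
1-\frac{C\gamma^2n+\ln2}{(n/8)\ln2}.
$$
This exceeds $1/2$ for small $\gamma$ and large $n$. Since $n^{-2r}\asymp\rho_1$, the proof is complete. □

### 6.4. Proof of Theorem 3

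We first show that
$$
\mathbb E\,\Xi\le C,\qquad \Xi=\max_{u\in\mathcal U}\frac{\|\widehat h_u-h\|^2}{u^{-2r}+\Psi(u)} . \tag{6.14}
$$
Only $Z_u$ in (6.5) is random. By (6.7),
$$
\|Z_u\|^2\le Cu^5\overline\Delta\sum_jp_j\zeta_j^2+|U_u|,\qquad U_u=\sum_{i\ne j}\zeta_i\zeta_j\langle\varphi_i,\varphi_j\rangle .
$$
The sum $\sum_jp_j\zeta_j^2$ does not depend on $u$ and has bounded mean. Next, $\langle\varphi_i,\varphi_j\rangle=0$ unless $|k_i-k_j|\le2/u$. For fixed $i$, the sum of $p_j$ over such $j$ is at most $4/u+\overline\Delta\le5/u$. Independence and (6.7) then give
$$
\mathbb EU_u^2\le2L^2\sum_{i\ne j}\langle\varphi_i,\varphi_j\rangle^2\le C(u^5\overline\Delta)^2/u .
$$
Since $\sum_{u\in\mathcal U}u^{-1/2}\le C$, (6.14) follows.

Let $u_0$ be the element of $\mathcal U$ in $(u_r/2,u_r]$. By (6.8), $u_0^{-2r}\asymp\Psi(u_0)\asymp\rho$. Hence $\|\widehat h_{u_0}-\widehat h_{u'}\|^2\le C_1\Xi\,\Psi(u')$ for all $u'\ge u_0$ in $\mathcal U$. On the event $\{C_1\Xi\le M\}$ we therefore have $\widehat u\le u_0$, and
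$$
\|\widehat h_{\widehat u}-h\|^2\le2M\Psi(u_0)+2\|\widehat h_{u_0}-h\|^2\le CM\rho .
$$
By Markov's inequality, the complement has probability at most $C/M$. □

### 6.5. Auxiliary results

**Lemma 1.** *(a) For $s\le T$ and $p\ge2$,*
$$
|\mathsf Ex_s|+\mathsf E|x_s|^p+\mathsf E(A_s|x_s|^p)\le C_pT,\qquad \mathsf E\big((A_s+J_s)|x_s|\big)\le C\sqrt T .
$$
*(b) For $k\ne0$ we have $o(k)\le CT/(e^{|k|}-1)$. Moreover,*
$$
\int(1+|k|^3)\,o(k)\,dk+\int(|k|+|k|^3)\,|o'(k)|\,dk\le CT .
$$

*Proof.* (a) For $F(x)=\cosh2x-1$ we have $|\mathcal L_sF(x)|\le Ce^{2|x|}(A_s+J_s)$. By B2 and the Cauchy–Schwarz inequality, $\mathsf E|\mathcal L_sF(x_s)|\le C$. Itô's formula, localization and Fatou's lemma give $\mathsf EF(x_s)\le CT$. Since $|x|^p\le C_pF(x)$, this bounds $\mathsf E|x_s|^p$. Further, $\mathsf Ex_s=-\int_0^s\mathsf EA_t\,dt$, and
$$
\mathsf E(A_s|x_s|^p)\le L\,\mathsf E|x_s|^p+(\mathsf E\xi_s^4)^{1/4}(\mathsf E|x_s|^{4p/3})^{3/4}\le C_pT .
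$$
The last bound in (a) follows from the Cauchy–Schwarz inequality.

(b) We have $o(k)\le\mathsf E[(e^{|x_T|}-1)1_{\{|x_T|\ge|k|\}}]$ and $(e^{|x|}-1)^2\le2F(x)$. This gives the pointwise bound. By Fubini's theorem, $\int o=\mathsf E(e^{x_T}-1-x_T)=-\mathsf Ex_T\le CT$. Together these bound the first integral. The function $o$ is locally Lipschitz and decreases in $|k|$ on each half-line. Integrating by parts, the second integral equals $\int(1+3k^2)o(k)\,dk\le CT$. □

**Lemma 2.** *Let $V_s(y)=u^2\,\mathsf E[A_s|x_s|^3\omega(x_s-y)]$. For both choices of $(P,\phi)$,*
$$
\|\mathsf EG_s^2\|\le C\sqrt{uT},\qquad \|\mathsf EG_s^3\|\le Cu^{3/2}T,\qquad |\mathsf EG_s^4(y)|\le CV_s(y).
$$

*Proof.* The function $P''$ is $6$-Lipschitz and $\mathcal R_zP(0)=P(z)$. Hence $|\mathcal R_zP(x)-P(z)|\le3|x|z^2$, and
$$
\|G_s^2\|\le C\sqrt u\,(A_s+J_s)|x_s| .
$$
By (6.4), $|z|\,\|\phi(\cdot+z)-\phi\|\le Cu^{3/2}(z^2\wedge|z|)$. With (6.1), this gives
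$$
\|G_s^3\|\le Cu^{3/2}A_s(x_s^2+|x_s|^3).
$$
The first two claims now follow from Lemma 1(a).

For $|z|\le1$ we claim that $|\mathcal R_z\phi|\le Cu^2z^2\omega$. If $|z|\le1/u$, this follows from Taylor's formula, (6.4) and the Peetre-type inequality
$$
\omega(x+z)\le C(1+u^2z^2)\,\omega(x),\qquad |z|\le1 .
$$
If $1/u<|z|\le1$, the same two inequalities bound each of the three terms of $\mathcal R_z\phi$ separately. For $|z|>1$, the terms left in $G_s^4$ satisfy $|\phi+z\phi'|\le Cu|z|\omega$. By (6.1) and (6.4), we conclude that $|G_s^4(y)|\le Cu^2A_s|x_s|^3\omega(x_s-y)$. □

**Lemma 3.** *We have $\|V_s\|\le C\mathcal E$.*

*Proof.* Define
$$
\begin{aligned}
m_s(y)&=T^{-1}\,\mathsf E\big[|x_s|^3\omega(x_s-y)\big],\\
n_s(y)&=u^8T^3\,\mathsf E\big[\xi_s^4|x_s|^3\omega(x_s-y)1_{\{|x_s|\le\ell\}}\big],\\
e_s(y)&=u^2\,\mathsf E\big[A_s|x_s|^3\omega(x_s-y)1_{\{|x_s|>\ell\}}\big].
\end{aligned}
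$$
From $A_s\le L+\xi_s$, Hölder's inequality and $u^2T\le1$, we get pointwise in $y$
$$
V_s\le Lu^2T\,m_s+n_s^{1/4}m_s^{3/4}+e_s\le(L+1)m_s+n_s+e_s. \tag{6.15}
$$
By B2 and $|x|\le(1+|y|)(1+|x-y|)$,
$$
\|n_s\|\le C\Theta,\qquad \|n_s\|_1\le Cu^8T^4\ell^3,\qquad \|(1+|y|)^{-3}n_s\|_1\le Cu^8T^4. \tag{6.16}
$$
For $|x|>\ell$ we have $|x|^3\le CT^2e^{3|x|}$. Since $\mathsf E(A_se^{3|x_s|})\le C$ by Hölder's inequality, it follows that $\|e_s\|\le Cu^{5/2}T^2\le C\sqrt u\,T$. The same split at $\ell$ gives
$$
\|h_s-h\|_1\le\ell D_s+CT^2(J_s+J_0). \tag{6.17}
$$

*Step 1: a pointwise bound for $m_s$.* Apply (6.3) with $(P,\phi)=(|x|^3,\omega)$. Then $G_t^1(y)=(|h_t|*\omega)(y-x_t)$, and we use $|h_t|\le|h|+|h_t-h|$. Lemma 2 and (6.15) give
$$
m_s\le F_0+F_1+\frac CT\int_0^sm_t\,dt .
$$
Here $F_0=|h|*\omega*\pi$, where $\pi$ is the average over $t\in[0,T]$ of the laws of $x_t$, and
$$
F_1=\frac CT\int_0^T\Big(\mathsf E(|h_t-h|*\omega)(\cdot-x_t)+|\mathsf EG_t^2|+|\mathsf EG_t^3|+n_t+e_t\Big)dt .
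$$
For fixed $y$, $m_s(y)$ is bounded in $s$, so Gronwall's inequality applies. Using also B3, (6.16), (6.17) and Lemma 2, we obtain
$$
m_s\le C(F_0+F_1),\qquad \|F_0\|\le C,\qquad \|F_1\|\le C(\Lambda+\Theta), \tag{6.18}
$$
where $\Lambda=\sqrt u\,\ell T^{H\wedge1/2}$.

*Step 2: the product $n_s^{1/4}F_0^{3/4}$.* For any positive weight $g$, the Cauchy–Schwarz inequality gives
$$
\|n_s^{1/4}F_0^{3/4}\|\le\|g^{-3}n_s\|_1^{1/4}\,\|gF_0\|_3^{3/4}. \tag{6.19}
$$

Suppose $r>1/6$. By Sobolev embedding, $\|h\|_p\le C$ for some $p>3$. All polynomial moments of $|h|$ are bounded because $J_0\le L$. Hölder's inequality then gives $\|(1+|z|)h\|_3\le C$. Since $\omega$ and $\pi$ have bounded mass and first absolute moment, $\|(1+|y|)F_0\|_3\le C$. With $g=1+|y|$, (6.16) bounds (6.19) by $Cu^2T$.

Suppose $r\le1/6$. Then $\|h\|_p\le C$ for $1/p=1/2-r$, and Young's inequality gives $\|F_0\|_3\le Cu^{1/6-r}$. With $g=1$, (6.19) is at most
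$$
C(u^8T^4\ell^3)^{1/4}u^{1/8-3r/4}=C\Theta^{1/4}(u^{-r})^{3/4}\le C(\Theta+u^{-r}).
$$
In both cases (6.19) is at most $C\mathcal E$.

*Step 3: conclusion.* By Hölder's inequality, $\|n_s^{1/4}F_1^{3/4}\|\le\|n_s\|^{1/4}\|F_1\|^{3/4}$. Inserting (6.18) into the first inequality of (6.15) therefore gives
$$
\|V_s\|\le C\big(\mathcal E+u^2T\Lambda+\Theta^{1/4}\Lambda^{3/4}\big).
$$
If $H\le1/2$, then $\Lambda\le\mathcal E$ and we are done. If $H>1/2$, then $\Lambda\le\ell T^{1/4}\le C$, and
$$
\Theta^{1/4}\Lambda^{3/4}=u^{5/2}T^{11/8}\ell^{3/2}\le u^2T\cdot T^{1/8}\ell^{3/2}\le Cu^2T .\qquad\square
$$

**Lemma 4.** *We have $\|b_u-h\|\le C\mathcal E$.*

*Proof.* Take $(P,\phi)=(x^3,K_u)$. By (6.3), $b_u=T^{-1}\int_0^T\sum_i\mathsf EG_s^i\,ds$. Lemmas 2 and 3 bound the terms $i=3,4$ by $C\mathcal E$. Next,
$$
\mathsf EG_s^1=\mathsf E(h*K_u)(\cdot-x_s)+\Upsilon_s,\qquad \Upsilon_s=\mathsf E\big((h_s-h)*K_u\big)(\cdot-x_s).
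$$
By Taylor's formula and Lemma 1(a),
$$
\|\mathsf E(h*K_u)(\cdot-x_s)-h*K_u\|\le|\mathsf Ex_s|\,\|h*K_u'\|+\mathsf Ex_s^2\,\|h*K_u''\|\le Cu^2T .
$$
In view of (6.2), it remains to bound $\Upsilon_s$ and $\mathsf EG_s^2$. If $H\le1/2$, both have norm at most $C\sqrt u\,\ell T^H$, by (6.17), B3 and Lemma 2.

Let $H>1/2$. We use $\|K_u(\cdot-x)-K_u\|\le Cu^{3/2}|x|$. Removing the shift in $\Upsilon_s$ gives
$$
\|\Upsilon_s\|\le C\sqrt u\,\|\mathsf Eh_s-h\|_1+Cu^{3/2}\,\mathsf E\big(|x_s|\,\|h_s-h\|_1\big)\le C\sqrt u\,\ell T^H+Cu^{3/2}\ell T .
$$
The last step uses B3, the Cauchy–Schwarz inequality, (6.17) and its analogue for $\mathsf Eh_s$. Further,
$$
G_s^2(y)=3x_s\Big\{\sigma_s^2K_u(x_s-y)+\int z^2K_u(x_s+z-y)\,\nu_s(dz)\Big\}.
$$
Inside the braces, first replace $(\sigma_s,\nu_s)$ by $(\sigma_0,\nu_0)$, and then replace $x_s$ by $0$. This yields
$$
\|\mathsf EG_s^2\|\le C\sqrt u\,\mathsf E\big[|x_s|(|\sigma_s^2-\sigma_0^2|+D_s)\big]+Cu^{3/2}\,\mathsf Ex_s^2+C\sqrt u\,|\mathsf Ex_s|\le Cu^{3/2}T .
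$$
Finally, $u^{3/2}\ell T\le u^2T$ if $u\ge\ell^2$. Otherwise $u^{3/2}\ell T\le\ell^4T\le C\ell^{-2r}\le Cu^{-r}$. □

**Lemma 5.** *A one-jump model satisfying (6.9) belongs to $\mathcal M(r,H,L)$ for all $L\ge L_0$, where $L_0$ depends only on the constant in (6.9). If $H\ge1/2$, it also satisfies A1–A4 of [11] on $[0,1]$ with constant $L_0$.*

*Proof.* Conditions B1 and A1 are immediate, and $\int e^{3|z|}\nu_s\le C$ on every path. The integrated variance after $\tau$ is at most $1$, so for $s\le1$,
$$
\mathsf Ee^{4|x_s|}\le1+C\int_0^1\!\!\int e^{4|z|}f_t\,dz\,dt\le C .
$$
We have $\mathbb Q(\tau\le s)\le Cs$ and $\mathbb Q(\sigma_s\ne0)\le s\int q$. Put $Y_s=\int\varpi|\nu_s-\nu_0|\,dz$. Then $Y_s\le Cs^H+C1_{\{\tau<s\}}$, and hence
$$
\mathsf EY_s^p\le C(s^{pH}+s)\ \ (1\le p\le4),\qquad \mathsf E\sigma_s^p\le s(1+v^4)\int q\le Cs\ \ (1\le p\le8).
$$
Moreover, $\sigma_0=0$ and $a_s=\int z\,\nu_s(dz)-\sigma_s^2/2$. Therefore
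$$
D_s\le Y_s,\qquad A_s\le C+\sigma_s^2/2,\qquad |a_s-a_0|\le Y_s+\sigma_s^2/2 .
$$
These bounds give B2 and B3. For $H\ge1/2$ they also give all conditions in A3 and A4 on $a$, $\sigma$, $x$ and $\nu$.

Finally, A2 holds with drift $-v\sigma_s/2$, with $\eta=\widetilde\eta=0$, and with $\delta^\sigma(s,z)=\sqrt v\,1_{\{s\le\tau\}}1_{[0,\int q]}(z)$. The Poisson measure is obtained by enlarging the probability space, as in Theorem 2.1.2 of [9]. The remaining condition in A3 follows from $(v^2\vee\sqrt v)\int q\le(1+v^4)\int q\le C$. □
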